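\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newtheorem{thm}{Theorem}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\title{FIGHTER-BOMBER DUEL WITH SILENT AND NOISY SHOTS IN A PRESCRIBED ORDER}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Player~I fires continuously, and Player~II has $m$ shots, silent or noisy
in an arbitrary prescribed order. We find the value and the strategies
explicitly when the accuracy functions are continuous and increase from
zero, Player~I's accuracy reaches one, and the shots are equal or satisfy
a monotone ratio condition. Player~II gains nothing by observing his
opponent. For equal shots the value is also obtained, as a limit, without
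monotonicity or conditions at the ends of the time interval.
\end{abstract}

\section{Introduction}

In a duel two opponents decide when to spend limited resources, and the
first to succeed wins~\cite{kar}. A resource may consist of separate
shots~\cite{res,fk} or be infinitely divisible~\cite{lk}. An action is
{\it noisy\/} if the opponent learns of it at once, and {\it silent\/}
otherwise. Discrete duels with actions of both kinds have been solved in
particular cases, see e.g.~\cite{ro}. In the {\it fighter-bomber duel\/}
Player~I has a divisible resource and Player~II has shots. The game with
one shot goes back to Bellman and Blackwell~\cite{bb,kar}, and silent
duels of this type were studied by Radzik~\cite{r1,r2}.
Positselskaya~\cite[Theorem~7]{pos} solved the game with $m$ equal shots
in which every action of either player is noisy. She found a saddle point
in pure strategies for continuously differentiable accuracies that
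increase from $0$ to $1$, Player~II's having a positive derivative.

We strengthen this theorem in three directions. First, the shots may be
silent or noisy in any of the $2^m$ orders, the order being known to both
players. Second, Player~II need not observe Player~I: we construct an
optimal mixed strategy that uses no observations. Third, continuity
replaces differentiability, and the shots may have different accuracies
with monotone ratios (conditions 1--3 below). These results form
Theorem~\ref{main}. Player~I's strategy is pure. It is optimal if the last
shot is noisy and its accuracy reaches $1$, as in~\cite{pos}, and
otherwise a small modification of it is $\eps$-optimal. If Player~I's
accuracy increases strictly, then any silent shot before the last one
rules out a pure saddle point (Corollary~\ref{pure}). In the Appendix we
take equal shots and drop monotonicity and the conditions at both ends of
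the time interval. There we obtain the value and $\eps$-optimal strategies.

The recurrence for a noisy shot and the pure $T$-strategies come
from~\cite{pos}; they are continuous counterparts of those of Fox and
Kimeldorf~\cite{fk}. Distributing silent shots over consecutive intervals
is Restrepo's idea~\cite{res}, and the use of concavity in Player~I's fire
is classical for one shot~\cite{kar}. We claim no novelty for the classical
one-shot and completely silent duels. We know of no earlier solution for a
general order of silent and noisy shots, or for several noisy shots against
unobserved continuous fire.

\section{Posing the problem}

The game takes place in the time interval $[0,1]$. Player~I has a divisible
resource $a>0$ and an accuracy function $P$. Player~II has $m\ge1$ shots,
numbered $m,m-1,\dots,1$ in the order of firing, and shot $k$ has accuracy
$Q_k$. Throughout the paper these are continuous functions
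$[0,1]\to[0,1]$, and $P(t)<1$ for $t<1$. Put $\mu=-\log(1-P)$ and
$q_k=1-Q_k$. Except in the Appendix, we also assume:
\begin{enumerate}
\item $P$ is nondecreasing, $P(0)=0$ and $P(1)=1$.
\item Each $Q_k$ is strictly increasing, and $Q_k(0)=0$.
\item Each ratio $Q_{k-1}/Q_k$ is nondecreasing in $(0,1]$.
\end{enumerate}
Condition 3 holds for equal shots. It also holds for portions of sizes
$b_m\ge\dots\ge b_1>0$, that is, for $Q_k=1-(1-Q)^{b_k}$, because
$(1-u^c)/(1-u)$ is nonincreasing in $u$ when $0<c\le1$.

A {\it consumption function\/} is a continuous nonincreasing function
$\alpha\ge0$ with $\alpha(0)=a$. It records the resource left to Player~I.
His fire up to the moment $t$ fails with probability $e^{-H(t)}$, where
$$
H(t)=-\int_0^t\mu\,d\alpha .
$$
The remainder $\alpha(1)$ is spent at the moment $1$, after all the shots.
A {\it plan\/} of Player~II is a vector $\eta$ of firing moments,
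$0\le\eta_m\le\dots\le\eta_1\le1$. The first success ends the game. In the
{\it play\/} $(\alpha,\eta)$ Player~II wins with probability $L_m$, where
\begin{equation}\label{L}
L_0=0,\qquad L_k=Q_k(\eta_k)e^{-H(\eta_k)}+q_k(\eta_k)L_{k-1}.
\end{equation}
By induction, $L_{k-1}\le L_k\le e^{-H(\eta_k)}$. Nobody wins with
probability
$$
D=e^{-H(1)}(1-P(1))^{\alpha(1)}\prod_{k=1}^mq_k(\eta_k)\qquad(0^0=1).
$$
If the $j$-th player wins, his opponent pays him $A_j\ge0$, where
$A_1+A_2>0$. Thus Player~I's payoff is
\begin{equation}\label{K}
K=A_1-(A_1+A_2)L_m-A_1D .
\end{equation}

Let $N\subset\{1,\dots,m\}$ be the set of noisy shots. A pure strategy of
Player~I is a Borel map $\sigma:\eta\mapsto\alpha$ such that, for every
$s$, the restriction of $\alpha$ to $[0,s]$ depends only on the numbers
$\min(\eta_j,s)$, $j\in N$. In the duel {\it with observation}, a pure
strategy of Player~II is a Borel map $\alpha\mapsto\eta$ such that
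$\eta_k$ is unaffected by changes of $\alpha$ after the moment $\eta_k$.
Two such strategies determine a unique play, which is found shot by shot.
In the duel {\it without observation\/} Player~II simply chooses a plan.
Both players may randomize. A probability distribution on plans is called a
{\it blind strategy}; it is available in both duels.

\section{$T$-functions and $T$-strategies}

Let $t_0=\max\{t:P(t)=0\}$. We shall construct continuous functions
$w_k:(t_0,1]\to(0,1]$ such that
\begin{equation}\label{reg}
Q_k\,(1/w_k-1)\ \text{ is strictly decreasing.}
\end{equation}
Call such a function $w_k$ {\it regular}. It is strictly increasing, so
$$
X_k(t)=\int_t^1\frac{d\log w_k}{\mu}
$$
is a decreasing homeomorphism of $(t_0,1]$ onto an interval $[0,a_k)$,
$a_k\le\infty$. Denote its inverse by $T_k$ and put $W_k=w_k\circ T_k$.
Then
\begin{equation}\label{W}
d\log w_k=-\mu\,dX_k,\qquad
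W_k(x)=w_k(1)\exp\Bigl(-\int_0^x\mu(T_k(u))\,du\Bigr).
\end{equation}
It will turn out that $W_k(x)$ is Player~II's winning probability when the
resources are $x$ and $k$, and that fire opens at the moment $T_k(x)$.

We start with the regular function $w_1=Q_1$ and put
$$
a^*=a_1=\int_{t_0}^1\frac{d\log Q_1}{\mu},\qquad w_0=W_0=0 .
$$
If $k\ge2$ and $w_{k-1}$ is regular, then by condition 3 the function
$$
\Psi_k=Q_k\,(1/w_{k-1}-1)
$$
is strictly decreasing, and hence positive in $(t_0,1)$. We define $w_k$ by
Lemma~\ref{noisy} if $k\in N$ and by Lemma~\ref{silent} if $k\notin N$.
Both steps preserve \eqref{reg}, which is why they can be combined in any
order. In the proofs we often omit the index $k$ of $Q_k$, $q_k$, $\Psi_k$.

\begin{lm}\label{noisy}
Let $k\ge2$ and let $w_{k-1}$ be regular. There is a unique continuous
function $T:[0,a_{k-1})\to[0,1]$ such that $T(0)=1$, $T\le T_{k-1}$, and
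\begin{equation}\label{rec}
W=Q_k(T)+q_k(T)W_{k-1}\quad\text{satisfies}\quad W'=-\mu(T)W\quad(x>0).
\end{equation}
It decreases strictly to $t_0$. The function $w_k=W\circ T^{-1}$ is
regular, $T_k=T$, $W_k=W$, and
\begin{equation}\label{gmu}
q_k(T_k)\,W_{k-1}\,\mu(T_{k-1})\le W_k\,\mu(T_k)\qquad(x>0).
\end{equation}
\end{lm}

\begin{proof}
Write $\Theta=T_{k-1}$, $V=W_{k-1}$, $z=1/V-1$. For $x>0$ and real $y$, let
$s(x,y)$ be the point $s\in[0,\Theta(x)]$ at which $\log(1+Q(s)z(x))$ is
nearest to $y$. This function is continuous, and it is nondecreasing in
$y$. Consider the problem
\begin{equation}\label{ode}
y'=\mu(\Theta(x))-\mu(s(x,y)),\qquad y(0)=\log(1+\Psi(1)).
\end{equation}
The right-hand side is continuous for $x>0$ and lies between $0$ and
$\mu(\Theta(x))$. The latter function is locally integrable in
$[0,a_{k-1})$ by \eqref{W}. So Carath\'eodory's existence theorem gives a
solution in this whole interval. The solution is unique because the
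right-hand side is nonincreasing in $y$.

The function $\bar y=\log(1+Q(\Theta)z)=\log(1+\Psi(\Theta))$ increases,
$\bar y(0)=y(0)$, and $y'=0$ wherever $y>\bar y$. Hence $0\le y\le\bar y$.
Therefore $T(x)=s(x,y(x))$ satisfies $e^y=1+Q(T)z$, and $W=Ve^y$ satisfies
\eqref{rec} for $x>0$. Conversely, if $T$ has the stated properties, then
$\log(W/V)$ solves \eqref{ode}. This proves uniqueness.

We claim that $\limsup_{x\to0}T(x)=1$. Suppose that $T\le c<1$ near $0$.
Since $1-W=q(T)(1-V)$ for $x>0$ and $1-W(0)=q(1)(1-V(0))$, we get
$$
\mu(c)x\ge W(0)-W(x)\ge q(c)\,(V(0)-V(x)).
$$
This is impossible, because $V'=-\mu(\Theta)V\to-\infty$ as $x\to0$.

The function $Q\circ T=(W-V)/(1-V)$ is continuously differentiable for
$x>0$, and
\begin{gather*}
(1-V)\,(Q\circ T)'=-V\,F(T(x),x),\\
F(s,x)=\mu(s)\bigl(1+Q(s)z(x)\bigr)-q(s)\mu(\Theta(x)).
\end{gather*}
Here $F$ is nondecreasing in both variables, and it is strictly increasing
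in $x$ when $t_0<s<1$. Suppose that $F(T(x_1),x_1)<0$, and let $(x_0,x_1]$
be the maximal interval of this form in which $F(T(x),x)<0$. There $T$
increases, so $F(T(x),x)\le F(T(x_1),x_1)$. By continuity $x_0=0$. Then
$T\le T(x_1)<1$ near $0$, contrary to the claim.

Thus $F(T(x),x)\ge0$, which is \eqref{gmu}. It follows that $T$ is
nonincreasing, $T(+0)=1$, and $\mu(T)>0$, that is, $T>t_0$. If $T$ were
equal to a constant $s$ in an interval, then $F(s,x)$ would vanish there,
which is impossible. As $T\le\Theta$, the function $T$ decreases strictly
to $t_0$. Finally,
$$
Q(T)(1/W-1)=q(T)(1-e^{-y})
$$
is strictly increasing in $x$, since $y$ is nondecreasing and is positive
for $x>0$. So $w_k$ is regular, and \eqref{rec} gives $X_k=T^{-1}$.
\end{proof}

For a noisy shot $k\ge2$ put $\theta_k=T_{k-1}\circ X_k$ and
$g_k=q_k\,w_{k-1}(\theta_k)\,\mu(\theta_k)/w_k$. Then $\theta_k(1)=1$, and
for $t_0<t<1$ we have $t\le\theta_k(t)<1$ and
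\begin{equation}\label{theta}
X_k=X_{k-1}(\theta_k),\qquad w_k=Q_k+q_k\,w_{k-1}(\theta_k),\qquad
0\le g_k\le\mu .
\end{equation}
We also put $g_1=0$.

\begin{lm}\label{silent}
Let $k\ge2$ and let $w_{k-1}$ be regular. For $t_0<t<1$ the equation
\begin{equation}\label{I}
I(t,\theta):=\mu(\theta)\int_t^\theta
\frac{q_k(s)}{Q_k(s)+\Psi_k(\theta)}\,\frac{d\mu(s)}{\mu(s)^2}=1
\end{equation}
has a unique root $\theta=\theta_k(t)$ in $(t,1)$, and $\theta_k(t)\to t_0$
as $t\to t_0$. With $\theta_k(1)=1$, the function
\begin{equation}\label{ws}
w_k(t)=\frac{\bigl(1+\Psi_k(\theta_k(t))\bigr)Q_k(t)}
{Q_k(t)+\Psi_k(\theta_k(t))}
\end{equation}
is regular.
\end{lm}

\begin{proof}
The function $I$ is continuous and nonincreasing in $t$, and $I(t,t)=0$.
Since $\Psi$ decreases strictly, the integral in \eqref{I} is nondecreasing
in $\theta$ and increases strictly once it is positive. Since
$\mu(\theta)\to\infty$, we have $I\to\infty$ as $\theta\to1$. So the root
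exists, is unique, and is continuous and nondecreasing in $t$. For fixed
$\theta$ we have $I\to\infty$ as $t\to t_0$, because $1/\mu(t)\to\infty$.
Hence $\theta_k(t)\to t_0$. Finally,
$$
Q\,(1/w_k-1)=q\,\frac{\Psi(\theta_k)}{1+\Psi(\theta_k)}
$$
is nonnegative and strictly decreasing.
\end{proof}

For a silent shot $k\ge2$ and a fixed $t\in(t_0,1)$ we use the following
notation. Put $\theta=\theta_k(t)$, $\psi=\Psi_k(\theta)$,
$V=w_{k-1}(\theta)$, and
$$
\omega(s)=\frac{(1+\psi)Q_k(s)}{Q_k(s)+\psi},\qquad
\xi(s)=X_{k-1}(\theta)+\int_s^\theta\frac{d\log\omega}{\mu},
$$
the second function being defined for $t\le s\le\theta$. Then $\omega$
increases, and
\begin{equation}\label{om}
\omega(t)=w_k(t),\qquad
\omega(\theta)=(1+\psi)V=Q_k(\theta)+q_k(\theta)V .
\end{equation}
The ratio $\omega/w_{k-1}=(1+\psi)\bigl(1+(\Psi_k-\psi)/(Q_k+\psi)\bigr)$
decreases strictly in $[t,\theta]$. Consequently
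\begin{equation}\label{xi}
X_{k-1}(\theta)\le\xi(s)<X_{k-1}(s)\qquad(t\le s<\theta).
\end{equation}
Put $S(s)=\mu(t)/\mu(s)$ and define a measure on $[t,\theta]$ by
$$
d\nu=\frac{1+\psi}{Q_k+\psi}\,d(-S)
=\Bigl(1+\frac{q_k}{Q_k+\psi}\Bigr)\,d(-S).
$$
Equation \eqref{I} says that
$\int_t^\theta q_k(Q_k+\psi)^{-1}d(-S)=S(\theta)$. So $\nu$ is a
probability measure, and
\begin{equation}\label{nu}
Q_k\,d\nu=\omega\,d(-S),\qquad \int q_k\,d\nu=(1+\psi)S(\theta).
\end{equation}

We now define the {\it $T$-strategies\/} of the duel with shots
$k,\dots,1$. For $t_0<t<1$ these are a pure strategy $\sigma_k^t$ of
Player~I, which spends nothing in $[0,t]$, and a blind strategy $\tau_k^t$
of Player~II, whose shots lie in $[t,1)$. By $\sigma_k^1$ we mean the
strategy with zero resource.

\medskip\noindent
\underline{Noisy step} ($k\in N$ or $k=1$). Player~I keeps
$\alpha(s)=X_k(\max(s,t))$ until he hears shot $k$. If $k\ge2$, he then
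passes to $\sigma_{k-1}^\theta$ with $\theta=\theta_k(\max(\eta_k,t))$. If
$k=1$, he then keeps his remainder until the moment $1$. (If the last shot
is silent, he follows $X_1$ to the end.)

Let $\zeta$ be the first point of $[t,1)$ at which $g_k=\mu$, and let
$\zeta=1$ if there is none. Player~II draws $\eta_k\in[t,\zeta]$ with
\begin{equation}\label{S}
\Pr(\eta_k>s)=S(s)=\exp\Bigl(-\int_t^s\frac{d\mu}{\mu-g_k}\Bigr)
\qquad(t\le s<\zeta),
\end{equation}
any remaining mass being placed at $\zeta$. Since
$S(s)\le\mu(t)/\mu(s)$, there is no mass at $1$. He draws the later shots
according to $\tau_{k-1}^{\theta_k(\eta_k)}$.

\medskip\noindent
\underline{Silent step} ($k\notin N$, $k\ge2$). Player~I keeps
$\alpha(s)=\xi(\max(s,t))$ until the moment $\theta$, whatever he hears. He
then follows $\sigma_{k-1}^\theta$, treating the shots heard so far as
fired at $\theta$. Player~II draws $\eta_k$ according to $\nu$ and,
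independently, the later shots according to $\tau_{k-1}^\theta$.

\medskip
All these objects depend on $t$ in a Borel way, as they are built from
continuous functions and the monotone function $\zeta(t)$. The pieces of
$\alpha$ fit together by part (a) of Theorem~\ref{ver} for $k-1$, which is
proved in the same induction. The next inequality serves both steps.

\begin{lm}\label{ineq}
Let $t_0<t\le r<1$. Let $g,\xi,\omega$ be continuous in $[t,r]$, with
$g<\mu$, $\xi$ nonincreasing, $\omega>0$ and $d\log\omega=-\mu\,d\xi$. For
a consumption function $\alpha$ put
$$
\delta=\alpha-\xi,\qquad Y=\omega\,e^{-H-\mu\delta},\qquad
S(s)=\exp\Bigl(-\int_t^s\frac{d\mu}{\mu-g}\Bigr).
$$
Then
$$
\int_t^r\omega\,e^{-H-g\delta}\,d(-S)+S(r)Y(r)\ge Y(t).
$$
\end{lm}

\begin{proof}
The functions $Y$ and $S$ are continuous and of bounded variation, and
$$
d\log Y=-\mu\,d\xi+\mu\,d\alpha-d(\mu\delta)=-\delta\,d\mu,\qquad
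(\mu-g)\,d(-S)=S\,d\mu .
$$
Using $e^u\ge1+u$, we obtain
$$
\omega\,e^{-H-g\delta}\,d(-S)=Ye^{(\mu-g)\delta}\,d(-S)
\ge Y\,d(-S)+SY\delta\,d\mu=-d(SY).
$$
It remains to integrate.
\end{proof}

\begin{thm}\label{ver}
Let $1\le k\le m$ and $t_0<t<1$.
\begin{enumerate}
\item[(a)] The initial resource of $\sigma_k^t$ is $X_k(t)$, and $a_k=a^*$.
\item[(b)] Under $\sigma_k^t$ one has $L_k\le w_k(t)$ for every plan.
\item[(c)] Under $\tau_k^t$, for every pure strategy of Player~I with any
initial resource and for every $u\le t$,
\begin{equation}\label{low}
\E L_k\ge w_k(t)\exp\bigl(-H(u)-\mu(t)(\alpha(u)-X_k(t))\bigr).
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
In (c) the values $H(u)$ and $\alpha(u)$ are not random, since no shot
precedes $t$. It suffices to treat $u=t$, because
$H(t)+\mu(t)\alpha(t)\le H(u)+\mu(t)\alpha(u)$. Part (b) is also true for
$t=1$, because both steps give $w_k(1)=1-\prod_{j\le k}q_j(1)$. We use
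induction on $k$. For $k=1$ the terms involving $L_0$ and $w_0$ vanish, and
the first argument below needs no inductive hypothesis.

\underline{Noisy step}. Part (a) holds by construction. Put
$s=\max(\eta_k,t)$. Under $\sigma_k^t$ formula \eqref{W} gives
$e^{-H(\eta_k)}=w_k(t)/w_k(s)$. By the inductive hypothesis and
\eqref{theta},
$$
L_k\le\frac{w_k(t)}{w_k(s)}
\bigl(Q(\eta_k)+q(\eta_k)w_{k-1}(\theta_k(s))\bigr)\le w_k(t).
$$

Now let $\sigma$ be any strategy of Player~I. Up to the first shot his
consumption function is $\alpha=\sigma(1,\dots,1)$. Use the notation of
Lemma~\ref{ineq} with $\xi=X_k$, $\omega=w_k$, $g=g_k$. Condition on
$\eta_k=s$. Fixing $\eta_k=s$ in $\sigma$ and replacing every later
$\eta_j$ by $\max(\eta_j,s)$ gives a strategy against $k-1$ shots. Apply
(c) to it, with the starting moment $\theta=\theta_k(s)$ and with $u=s$. By
\eqref{theta} and the convexity of the exponential,
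\begin{align*}
\E(L_k\mid\eta_k=s)
&\ge e^{-H(s)}\bigl(Q(s)+q(s)w_{k-1}(\theta)e^{-\mu(\theta)\delta(s)}\bigr)\\
&\ge w_k(s)\,e^{-H(s)-g_k(s)\delta(s)} .
\end{align*}
We must show that $\E L_k\ge Y(t)$. If $\zeta<1$, the last bound equals
$Y(\zeta)$ at $s=\zeta$. This settles the case $\zeta=t$, and for
$t<\zeta<1$ we let $r\to\zeta$ in Lemma~\ref{ineq}. If $\zeta=1$, we let
$r\to1$ there. Then $S(r)Y(r)\to0$, because $S(r)\to0$ and, by \eqref{W},
$$
Y(r)\le w_k(r)e^{\mu(r)X_k(r)}\le w_k(1).
$$

\underline{Silent step}. To prove (b) we must allow for several shots being
fired before $\theta$. Let $\eta$ be a plan, and put
$\eta_j^*=\max(\eta_j,\theta)$. Both plans produce the same consumption
function. Denote by $z_j$ and $z_j^*$ the values of $e^{H(\theta)}L_j$ for
$\eta$ and $\eta^*$. By the inductive hypothesis,
$$
0=z_0^*\le z_1^*\le\dots\le z_{k-1}^*\le V .
$$
For $0<s\le\theta$ we have
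$$
R(s):=e^{H(\theta)-H(s)}=\frac{\omega(\theta)}{\omega(\max(s,t))}
\le\frac{\omega(\theta)}{\omega(s)}=V+(1-V)\frac{Q_k(\theta)}{Q_k(s)} .
$$
By conditions 2 and 3 it follows that, for $j\le k$ and $z\le V$,
\begin{align*}
Q_j(s)(R(s)-z)&\le Q_j(s)(V-z)+(1-V)Q_k(\theta)\frac{Q_j(s)}{Q_k(s)}\\
&\le Q_j(\theta)(1-z).
\end{align*}
The resulting inequality is trivial for $s=0$. We deduce $z_j\le z_j^*$ by
induction on $j$. If $\eta_j\ge\theta$, the two numbers are equal. If
$\eta_j=s<\theta$, then
$$
z_j\le z_{j-1}^*+Q_j(s)(R(s)-z_{j-1}^*)
\le z_{j-1}^*+Q_j(\theta)(1-z_{j-1}^*)=z_j^* .
$$
So $z_k\le\omega(\theta)$: indeed, if $\eta_k\le\theta$, then
$z_k^*\le Q(\theta)+q(\theta)V=\omega(\theta)$ by \eqref{om}, and the case
$\eta_k>\theta$ is treated in the next paragraph. As
$e^{-H(\theta)}=\omega(t)/\omega(\theta)$, this gives $L_k\le w_k(t)$.

Let $\eta_k=s>\theta$, so that $z_j=z_j^*$. We need the bound
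\begin{equation}\label{late}
e^{H(\theta)-H(s)}\le V+(1-V)\frac{Q_{k-1}(\theta)}{Q_{k-1}(s)} .
\end{equation}
It is the case $j=k-1$, $p=\theta$ of the following statement: if no shot
precedes $s\ge p$, then under $\sigma_j^p$
\begin{equation}\label{dec}
Q_j(s)\bigl(e^{-H(s)}/w_j(p)-1\bigr)\le Q_j(p)\bigl(1/w_j(p)-1\bigr).
\end{equation}
We prove \eqref{dec} by induction on $j$. For a noisy step the left-hand
side is $Q_j(s)(1/w_j(s)-1)$, and \eqref{reg} applies. For a silent step
let $\theta',\psi',\omega'$ be the objects associated with $j$ and $p$. The
right-hand side equals $q_j(p)\psi'/(1+\psi')$. If $s\le\theta'$, the
left-hand side is $Q_j(s)(1/\omega'(s)-1)=q_j(s)\psi'/(1+\psi')$, which is
no larger. If $s>\theta'$, then \eqref{dec} for $j-1$ and condition 3 give
$$
Q_j(s)\bigl(e^{H(\theta')-H(s)}/w_{j-1}(\theta')-1\bigr)\le\psi' .
$$
By \eqref{om} this means that $e^{-H(s)}/w_j(p)\le1/\omega'(s)$, and the
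same estimate applies. So \eqref{late} holds. By condition 3 it yields
$Q(s)(e^{H(\theta)-H(s)}-V)\le Q(\theta)(1-V)$, and hence
$$
z_k\le Q(s)e^{H(\theta)-H(s)}+q(s)V\le V+Q(\theta)(1-V)=\omega(\theta).
$$
This completes the proof of (b).

Under $\tau_k^t$ the consumption function of any strategy does not depend
on $\eta_k$ and is not random in $[0,\theta]$. Put $\delta=\alpha-\xi$.
Using (c) for $k-1$, then \eqref{om} and \eqref{nu}, and finally
Lemma~\ref{ineq} with $g=0$, we get
\begin{align*}
\E L_k&\ge\int Qe^{-H}d\nu
+Ve^{-H(\theta)-\mu(\theta)\delta(\theta)}\int q\,d\nu\\
&=\int_t^\theta\omega\,e^{-H}d(-S)+S(\theta)Y(\theta)\ge Y(t).
\end{align*}
This is \eqref{low} with $X_k(t)$ replaced by the initial resource
$\hat X(t)=\xi(t)$ of $\sigma_k^t$.

It remains to show that $\hat X=X_k$. Playing $\sigma_k^{t'}$ against
$\tau_k^t$ and taking $u=0$ gives
$$
w_k(t')\ge w_k(t)\exp\bigl(-\mu(t)(\hat X(t')-\hat X(t))\bigr).
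$$
The same holds with $t$ and $t'$ interchanged. Thus for $t<t'<1$
$$
\frac{\log w_k(t')-\log w_k(t)}{\mu(t')}\le\hat X(t)-\hat X(t')
\le\frac{\log w_k(t')-\log w_k(t)}{\mu(t)} .
$$
Summing over fine partitions shows that $\hat X-X_k$ is constant. By
\eqref{xi}, $\hat X(t)\to0$ as $t\to1$, so $\hat X=X_k$. Letting $t\to t_0$
in \eqref{xi} with $s=t$ gives $a_k=a_{k-1}$.
\end{proof}

If $t_0=0$, then $a^*=\infty$, since $\log Q_1(t)\to-\infty$ as $t\to0$. If
$a^*$ is finite, we put $W_m(a)=1-\prod_{k=1}^mq_k(t_0)$ for $a\ge a^*$.
We can now state the main result.

\begin{thm}\label{main}
Let conditions 1--3 hold, and let the set $N$ of noisy shots be arbitrary.
The duels with and without observation have the same value
$$
v=A_1-(A_1+A_2)W_m(a),
$$
where $W_m$ is computed from $w_1=Q_1$ by \eqref{rec} for noisy shots and
by \eqref{I}, \eqref{ws} for silent ones. Moreover:
\begin{enumerate}
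\item[(i)] Player~II has an optimal blind strategy. For $a<a^*$ it is
$\tau_m^t$ with $t=T_m(a)$.
\item[(ii)] Player~I has pure $\eps$-optimal strategies. If $1\in N$ and
$Q_1(1)=1$, he has a pure optimal strategy, so both duels have a saddle
point. For $a<a^*$ this strategy is $\sigma_m^t$ with $t=T_m(a)$.
\item[(iii)] If the shots $2,\dots,m$ are noisy, Player~II has a pure
optimal strategy in the duel with observation. For $a<a^*$ it is
$\eta_k=\min\{s:s\ge T_k(\alpha(s))\}$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $a<a^*$ and $t=T_m(a)$. By Theorem~\ref{ver}, $\sigma_m^t$ ensures
$L_m\le W_m(a)$ and $\tau_m^t$ ensures $\E L_m\ge W_m(a)$.

Let $a\ge a^*$, so that $t_0>0$. Player~II ensures $L_m=W_m(a)$ by firing
all the shots at $t_0$. Put $X_1(t_0)=a^*$, and let Player~I keep
$\alpha(s)=a-a^*+X_1(\max(s,t_0))$, stopping if he hears the last shot. For
$s\ge t_0$ we have $Q_k(s)Q_1(t_0)/Q_1(s)\le Q_k(t_0)$ by condition 3, and
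$e^{-H(s)}=Q_1(t_0)/Q_1(s)$ up to the last shot. Hence
$L_k\le Q_k(t_0)+q_k(t_0)L_{k-1}$ if $\eta_k\ge t_0$. This inequality is
clear if $\eta_k<t_0$. So again $L_m\le W_m(a)$.

Since $D\ge0$, formula \eqref{K} shows that Player~II ensures $\E K\le v$
in both cases. If Player~I replaces $\alpha$ by $\eps a+(1-\eps)\alpha$,
then $D=0$. This increases $L_m$ by at most $\eps$, because
\begin{equation}\label{res}
e^{-(1-\eps)H}\le e^{-H}+\eps .
\end{equation}
Hence the value is $v$, and (i) holds. Suppose that $1\in N$ and
$Q_1(1)=1$. If $\eta_1=1$, then $q_1(\eta_1)=0$. If $\eta_1<1$, all the
switching moments are less than $1$, so the unmodified strategy leaves
$\alpha(1)>0$. In either case $D=0$, which proves (ii).

In (iii) only the case $a<a^*$ remains. The rule defines a plan because
$T_k\le T_{k-1}$. We have $s\le T_k(\alpha(s))$ for $s\le\eta_k$, with
equality at $\eta_k$. By \eqref{W}, the function $Z_k=e^{-H}W_k(\alpha)$ is
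therefore nondecreasing in $[0,\eta_k]$. Induction and \eqref{rec} give
$$
L_k\ge Q_k(\eta_k)e^{-H(\eta_k)}+q_k(\eta_k)Z_{k-1}(\eta_k)=Z_k(\eta_k).
$$
Thus $L_m\ge Z_m(0)=W_m(a)$.
\end{proof}

\begin{rem}
Theorem~7 of \cite{pos} is the case $N=\{1,\dots,m\}$, $Q_k=Q$, $Q(1)=1$ of
(ii) and (iii), with $P,Q$ continuously differentiable and $Q'>0$. Here
$a^*=\infty$ even if $t_0>0$, since $\mu(t)=O(t-t_0)$, and \eqref{rec} gives
$1-W_m(a)=\prod_k(1-Q(T_k(a)))$.
\end{rem}

\begin{cor}\label{pure}
Let conditions 1--3 hold, let $P$ increase strictly, and let some shot
other than the last be silent. Then the value is strictly less than in the
duel with all shots noisy. Player~II has no pure optimal strategy, even
with observation.
\end{cor}

\begin{proof}
Mark the objects of the duel with all shots noisy by a circle. The strategy
$\sigma_k^t$ is available in that duel too, so $W_k\ge W_k^\circ$ by
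Theorem~\ref{ver}. Suppose that $W_k(a)=W_k^\circ(a)$ for some $k\ge2$. Then
the derivatives at $a$ agree, and \eqref{W} gives
$T_k(a)=T_k^\circ(a)=t$. We have
\begin{equation}\label{cmp}
W_k(a)\ge Q(t)+q(t)W_{k-1}(a)\ge Q(t)+q(t)W_{k-1}^\circ(a)=W_k^\circ(a).
\end{equation}
The first inequality is an equality if $k\in N$, and it is strict if
$k\notin N$. Indeed, in the latter case \eqref{xi} gives
$T_{k-1}(\xi(s))>s$, whence
$$
W_{k-1}(a)=V\exp\int_t^\theta\mu(T_{k-1}(\xi))\,d\xi
<V\,\frac{\omega(t)}{\omega(\theta)}=\frac{\omega(t)}{1+\psi},
$$
while $W_k(a)=\omega(t)=Q(t)+q(t)\omega(t)/(1+\psi)$. So \eqref{cmp} forces
$k\in N$ and $W_{k-1}(a)=W_{k-1}^\circ(a)$. Descending from $k=m$, we
conclude that $W_m(a)>W_m^\circ(a)$, that is, $v<v^\circ$.

Given a pure strategy of Player~II, let $(\alpha,\eta)$ be its play against
a pure $\eps$-optimal strategy of the noisy duel. Player~I obtains the same
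play by following $\alpha$ regardless of what he hears. His payoff is then
at least $v^\circ-\eps$, which exceeds $v$ for small $\eps$.
\end{proof}

\section{Conclusions}

Under conditions 1--3 and for $a<a^*$ the solution has the following
features.
\begin{enumerate}
\item Neither player acts before the moment $T_m(a)$. It comes earlier when
Player~I's resource is larger.
\item While a noisy shot $k$ is due, Player~I fires so that
$t=T_k(\alpha(t))$. On hearing it he waits until the opening moment of the
remaining duel.
\item A silent shot other than the last receives its own interval
$[t,\theta_k(t)]$. At the end of this interval Player~I proceeds as though
the shot had been fired.
\item Player~II can draw all his firing moments before the duel begins.
Observation does not change the value. When the shots before the last are
noisy, it lets him dispense with randomization.
\end{enumerate}

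\section{Appendix. Nonmonotone accuracy functions}

We now drop conditions 1--3 and take $Q_k=Q\not\equiv0$ for all $k$. Write
$\bar f(t)=\max_{s\le t}f(s)$ and $c=A_1/(A_1+A_2)$.

Define an auxiliary duel, with the same $a$ and $N$, in a segment $[-2,b]$.
Its functions $\tilde\mu$ and $\tilde Q$ equal $\bar\mu$ and $\bar Q$ in
$[0,1]$. They are linear in $[-2,-1]$ and in $[-1,0]$, with
$$
\tilde\mu(-2)=\tilde\mu(-1)=\tilde Q(-2)=0,\qquad\tilde Q(-1)=Q(0).
$$
If $P(1)=1$, put $b=1$. If $P(1)<1$, put $b=4$, let $\tilde Q$ be constant
in $[1,4]$, and let $\tilde\mu$ be constant in $[1,3]$ and then increase
continuously to $\infty$ at $4$. In this case we also add a final silent
shot, numbered $0$, which accounts for a draw. Its accuracy $\tilde Q_0$ is
$0$ in $[-2,2]$, linear in $[2,3]$, and equal to $c$ in $[3,4]$.

For $0<\eps<1$ replace the accuracies of the shots by
$$
Q^\eps(s)=(1-\eps)\tilde Q(s)+\eps\,\frac{s+2}{b+2},\qquad
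Q_0^\eps=\bigl(\eps+(1-\eps)\tilde Q_0\bigr)\frac{Q^\eps}{Q^\eps(b)} .
$$
After rescaling time, this duel satisfies conditions 1--3. Let $W^\eps$ be
the winning probability of Player~II given for it by Theorem~\ref{main}.

\begin{thm}\label{gen}
Let $P$ and $Q\not\equiv0$ be continuous functions $[0,1]\to[0,1]$ with
$P(t)<1$ for $t<1$. Let all shots have accuracy $Q$, and let $N$ be
arbitrary. Then $\tilde W=\lim_{\eps\to0}W^\eps$ exists, and the duels with
and without observation both have the value $A_1-(A_1+A_2)\tilde W$. In
particular, the value depends on $P,Q$ only through $\bar P,\bar Q$.
Player~I has pure $\eps$-optimal strategies, and Player~II has blind ones.
\end{thm}

\begin{proof}
We have $K=A_1-(A_1+A_2)\Lambda$ with $\Lambda=L_m+cD$. The number
$\Lambda$ is produced by the recurrence \eqref{L} with the initial term
$$
\Lambda_0=c\,e^{-H(1)}(1-P(1))^{\alpha(1)} .
$$
Player~II's winning probability $\tilde L$ in the auxiliary duel is produced
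by the same recurrence with the initial term
$\tilde Q_0(\tilde\eta_0)e^{-\tilde H(\tilde\eta_0)}$, or $0$ if $P(1)=1$.
In each case the result is a convex combination of the initial term and the
numbers $e^{-H(\eta_k)}$, and its partial derivative with respect to the
accuracy of any shot lies in $[0,1]$. All the comparisons below rest on
these two facts.

The perturbed accuracies converge uniformly to $\tilde Q$ and $\tilde Q_0$.
So the perturbed winning probability converges to $\tilde L$ uniformly over
all plays, and the limit $\tilde W$ exists. Fix $\kappa\in(0,1)$. For small
$\eps$ the proof of Theorem~\ref{main} supplies a pure strategy
$\tilde\sigma$ that spends nothing in $[-2,-1]$ and ensures
$\tilde L\le\tilde W+\kappa$. It also supplies a blind strategy
$\tilde\tau$ that ensures $\E\tilde L\ge\tilde W-\kappa$. We transfer both
to the original duel by changes of time.

\underline{Player I}. Choose $u_1\in(0,1)$ so that $Q$ and $\mu$ stay
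within $\kappa$ of their initial values in $[0,u_1]$. Let $u_{i+1}$ be the
first moment at which $\mu=\bar\mu(u_i)+\kappa$. If $P(1)=1$, these moments
increase to $1$. Otherwise there is a last one, $u_l$, and we put
$u_{l+1}=3$. For $i\ge2$ with $u_i\le1$ choose $u_i'\in(u_{i-1},u_i)$ so
that $\mu\ge\mu(u_i)-\kappa$ in $[u_i',u_i]$.

Let $\vartheta$ be the continuous nondecreasing function in $[0,1]$ that
maps $[0,u_1]$ linearly onto $[-1,u_2]$, maps each $[u_i',u_i]$ linearly
onto $[u_i,u_{i+1}]$, and is constant in the remaining intervals. Since
$\vartheta(t)\ge t$ for $t\ge u_1$, we have
$Q\le\tilde Q\circ\vartheta+\kappa$ everywhere. In the segments where
$\vartheta$ increases we have $\tilde\mu\circ\vartheta\le\mu+3\kappa$.

Given a plan $\eta$, put $\tilde\eta_k=\vartheta(\eta_k)$, and put
$\tilde\eta_0=3$ if $P(1)<1$. Let
$$
\alpha=\kappa a+(1-\kappa)\,\tilde\sigma(\tilde\eta)\circ\vartheta .
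$$
This defines a strategy, because
$\min(\vartheta(\eta_j),\vartheta(s))=\vartheta(\min(\eta_j,s))$. By the
bound on $\tilde\mu\circ\vartheta$ and by \eqref{res},
$$
e^{-H(t)}\le e^{-\tilde H(\vartheta(t))}+(3a+1)\kappa .
$$
If $P(1)=1$, then $\Lambda_0=0$. Otherwise $\vartheta(1)=3$, so
$\Lambda_0\le\tilde Q_0(3)e^{-\tilde H(3)}+(3a+1)\kappa$. Hence, for every
plan,
$$
\Lambda\le\tilde L+(3a+1+m)\kappa\le\tilde W+(3a+m+2)\kappa .
$$

\underline{Player II}. For $s\in[0,1]$ let $\lambda(s)$ be the first moment
at which $Q$ takes the value $\bar Q(s)$, and let $\lambda(s)=0$ for $s<0$.
This function is nondecreasing and left-continuous. Put
$$
\lambda_n(s)=n\int_{s-1/n}^s\lambda(u)\,du\quad(s\le1),\qquad
\lambda_n(s)=\lambda_n(1)\quad(s>1).
$$
The functions $\lambda_n$ are continuous and nondecreasing. They vanish for
$s\le0$ and satisfy $\lambda_n(s)\le s$ in $[0,1]$. Moreover,
$\lim_nQ(\lambda_n(s))\ge\tilde Q(s)$ for every $s$. Let Player~II draw
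$\tilde\eta$ according to $\tilde\tau$ and fire at the moments
$\eta_k=\lambda_n(\tilde\eta_k)$, $1\le k\le m$.

Any strategy $\sigma$ of Player~I induces the auxiliary strategy
$\tilde\alpha(s)=\sigma(\eta)(\lambda_n(s))$, $s\le1$. If $P(1)<1$, we let
it spend the remainder uniformly in $[1,2]$. Since
$\tilde\mu(s)\ge\mu(\lambda_n(s))$ in $[0,1]$, we have
$\tilde H(s)\ge H(\lambda_n(s))$ for all $s$. If $P(1)<1$, then also
$\tilde H(2)\ge H(1)+\mu(1)\alpha(1)$. So in both cases the initial term of
$\tilde L$ is at most $\Lambda_0$. Therefore
$$
\E\Lambda\ge\tilde W-\kappa-\sum_{k=1}^m
\E\bigl(\tilde Q(\tilde\eta_k)-Q(\lambda_n(\tilde\eta_k))\bigr)^+ .
$$
The sum does not depend on $\sigma$, and it tends to zero by dominated
convergence. Since $\kappa$ is arbitrary, the theorem follows.
\end{proof}

\end{document}
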